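# No Lazier SVD: Near-Tight Communication Bounds for Rayleigh-Accurate $k$-SVD in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LazySVD framework of Allen-Zhu and Li solves $k$-SVD at a cost that contains three factors: $k$ from deflation, $\varepsilon^{-1/2}$ from acceleration, and $n^{3/4}$ from variance reduction. We ask whether their product is necessary when the algorithm is not confined to matrix-vector products.

Suppose $n\ge 2$ players hold $d\times d$ matrices $0\preceq M_i\preceq I$ whose average has $k$-th eigenvalue at least $1/4$. We prove that finding $k$ orthonormal vectors with $\varepsilon$-accurate Rayleigh quotients takes
$$\widetilde\Theta\big(kd\cdot\min\{n^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}\big)$$
bits of communication, for small $\varepsilon$ and $d/\log d\ge k^2\,\mathsf{poly}(1/\varepsilon)$. The lower bound allows arbitrary messages and any number of rounds. It implies a time-space tradeoff for algorithms with random access to the $M_i$. The method also shows that two players need $\Omega(d\sqrt\kappa)$ bits to solve a linear system with condition number $\kappa$, when $d\ge\mathsf{poly}(\kappa)$.

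## 1 Introduction

The $k$-SVD problem asks for the top $k$ left singular vectors of a matrix $A$ with $d$ rows. When the columns of $A$ come in $n$ groups, one writes
$$M=AA^\top=\frac1n\sum_{i=1}^n M_i,\qquad 0\preceq M_i\preceq I. \tag{1.1}$$
LazySVD [1] reduces this problem to $k$ approximate 1-SVD computations. It reaches relative error $\varepsilon$ with $\widetilde O(k/\sqrt\varepsilon)$ multiplications by $M$. For rank-one $M_i$, its stochastic version runs in time $\widetilde O\big(knd+kn^{3/4}d/(\sigma_k\varepsilon)^{1/2}\big)$.

Three lines of work bear on whether such bounds can be improved.

The *first* counts **oracle calls**. The rates $k/\sqrt{\mathsf{gap}}$ and $k/\sqrt\varepsilon$ are optimal, up to logarithms, for matrix-vector algorithms [17, 21]. The factor $n^{3/4}$ is necessary for linear-span methods on sums of nonconvex functions [22]. These bounds do not constrain an algorithm that can factor $M_i$, or send a compressed preconditioner for it.

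The *second* counts **rounds**. Arjevani and Shamir [2] proved accelerated round lower bounds for distributed convex optimization, under a structural assumption on the iterates. A round bound does not say how long the messages must be. Successive iterates are close to each other, so one could hope to transmit all of them for roughly the price of one.

The *third* counts **bits**. The classical bound of Tsitsiklis and Luo [18] is of the order of the description length of the solution. For the Frobenius guarantee of $k$-SVD, $O(nkd)+\mathsf{poly}(nk/\varepsilon)$ words suffice [3], so the leading term does not depend on $\varepsilon$. To our knowledge, no lower bound for unrestricted interaction has exhibited the product of the dimension and the accelerated rate.

| Paper | Task | Resource | Lower bound |
|---|---|---|---|
| [17] | PCA with a gap | matrix-vector products | $k\log d/\sqrt{\mathsf{gap}}$ |
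| [21] | spectral guarantee | matrix-vector products | $k/\sqrt\varepsilon$ |
| [18] | convex minimization | bits, two players | $d\log(1/\varepsilon)$ |
| **Corollary 4.3** | Rayleigh guarantee | bits, $n$ players | $kd\min\{n^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\}$ |
| **Corollary 4.4** | subspace to error $\sqrt{\mathsf{gap}}$ | bits, two players | $kd/\sqrt{\mathsf{gap}}$ |
| **Corollary 5.1** | linear system | bits, two players | $d\sqrt\kappa$ |

Table 1: Lower bounds in sufficiently high dimension. The last three are tight up to logarithmic factors.

### 1.1 Our Results and Their Scope

Give $M_i$ to player $i$ and count the bits that the players write on a common blackboard. For $\lambda_k(M)\ge1/4$ and polynomially large $d$, we show:

*Up to logarithmic factors, no protocol obtains the Rayleigh quotient guarantee with fewer bits than LazySVD, run after sub-sampling the players.*

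In particular, the players cannot amortize their messages across iterations, or across the $k$ vectors. Two consequences follow.

- An algorithm with $S$ bits of memory and $T$ accesses to the $M_i$ needs $TS=\Omega(kd\min\{n^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\})$. It may choose its accesses adaptively and process a whole $M_i$ in each one.
- Two players holding $\kappa$-conditioned quadratics in dimension $d\ge\mathsf{poly}(\kappa)$ need $\Omega(d\sqrt\kappa)$ bits to reduce the objective error of their sum by a factor of four.

The results have three limitations. First, the lower bounds concern Rayleigh quotients and subspace recovery; we prove nothing for the spectral-norm guarantee alone. Second, the hard $M_i$ have high rank. Some such condition is needed, since rank-one summands can be published in $\widetilde O(nd)$ bits. Third, we treat $\sigma_k=\Theta(1)$ and do not settle the dependence on $\sigma_k$.

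**Other Related Work.** The $n^{3/4}$ rate for 1-SVD comes from shift-and-invert methods [6, 7]. Matrix-vector lower bounds for linear systems appear in [4, 5, 16]. The communication bounds of [8, 19] are stated in terms of dimension and bit length, and [14] gives one-pass space bounds for PCA.

The closest work in technique is by Girish, Sinha, Tal and Wu [9]. To bound Fourier growth, they follow the conditional means of two players' inputs as a martingale, and have the players reveal directions of large variance. We borrow both ideas; see also the pinning arguments of [13, 15]. The determinant in our $n$-player potential is a matrix-weighted Ihara–Bass expression (compare [20]). Our contribution is to show that such nonlinear potentials are almost conserved by every protocol, and that this forces the accelerated rate.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A *contraction* has spectral norm at most one. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of $M$ unless specified. The letters $c,C$ denote small and large universal constants. The notation $\widetilde O$ hides polylogarithmic factors in $d$, $n$ and the inverse accuracy and gap parameters. In all lower bounds, $d$ is a multiple of four.

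**Protocols.** At each step one player writes a symbol on the blackboard, as a measurable function of that player's input, the blackboard and shared random coins. The blackboard and coins determine who speaks next. The cost is the maximum number of bits written. The output $V\in\mathbb R^{d\times k}$ need not be on the blackboard: it may be a sum of privately computed shares with disjoint supports. A protocol must succeed with probability $2/3$ on every instance.

**Guarantees.** An *instance* is a tuple as in (1.1) with $\lambda_k\ge1/4$. For column orthonormal $V=(v_1,\dots,v_k)$, the Rayleigh quotient guarantee of [1] is
$$|v_j^\top Mv_j-\lambda_j|\le\varepsilon\lambda_j\quad\text{for all }j\in[k]. \tag{R}$$
Our lower bound needs only its consequence
$$\operatorname{Tr}V^\top MV\ge(1-\varepsilon)(\lambda_1+\dots+\lambda_k). \tag{T}$$

**Fact 2.1** (concentration; see [12, Chapter 5]). *If $Q$ is Haar distributed on the unitary group $U(p)$ and $f$ is real and 1-Lipschitz in Frobenius norm, then $\mathbb E\,e^{t(f(Q)-\mathbb Ef)}\le e^{Ct^2/p}$ for all real $t$.*

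## 3 A Specific Protocol: LazySVD Revisited

The upper bounds use known methods. Appendix A proves the following lemma.

**Lemma 3.1.** *Suppose player $i$ holds a symmetric $H_i$ with $\|H_i\|\le2$, and $H=\frac1n\sum_iH_i\succeq\mu I$. Given a public $g$, the players can compute a public $x$ with $\|x-H^{-1}g\|\le\tau\|g\|$, with probability $1-\tau$, using $\widetilde O\big(d(n+n^{3/4}/\sqrt\mu)\big)$ bits.*

**Theorem 3.2.** *Guarantee (R) can be achieved with $\widetilde O(kd\min\{n^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\})$ bits. If $n=2$ and $(\sigma_k-\sigma_{k+1})/\sigma_k\ge\mathsf{gap}$, the top singular subspace can be found to error $\tau$ with $\widetilde O(kd/\sqrt{\mathsf{gap}})$ bits.*

*Proof.* Replace each $M_i$ by $(M_i+I)/2$, so that all eigenvalues lie in $[1/2,1]$. Since $\lambda_k\ge1/4$, this changes $\varepsilon$ and $\mathsf{gap}$ by constant factors.

By [1, Theorem 3.1, Corollaries 4.3 and 4.4], LazySVD obtains either guarantee from $\widetilde O(k)$ linear solves of accuracy $2^{-\mathrm{polylog}}$, and makes no other use of $M$. Each system has matrix $\lambda I-PMP$, where $P$ is a known projector and $\lambda\le3/2$. Its least eigenvalue is $\Omega(\varepsilon)$, respectively $\Omega(\mathsf{gap})$. Lemma 3.1 gives the second claim, and the bound $\widetilde O(kd(n+n^{3/4}/\sqrt\varepsilon))$ for (R).

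This suffices if $n\le\varepsilon^{-2}$. Otherwise, first sample $O(\varepsilon^{-2}\log d)$ players. By the matrix Hoeffding inequality, their average is within $c\varepsilon$ of $M$ in spectral norm with probability $0.99$. □

## 4 Hard Instance and Main Theorems

Identify $\mathbb R^d$ with $\mathbb C^{d/4}\oplus\mathbb C^{d/4}$. Player $i$ receives an independent Haar matrix $Q_i\in U(d/4)$, viewed as a real orthogonal matrix. Define
$$R_i=\begin{pmatrix}0&Q_i\\Q_i^\top&0\end{pmatrix},\qquad N=\sum_{i=1}^nR_i,\qquad b=\sqrt{n-1}.$$
Each $R_i$ is symmetric, with $R_i^2=I$ and $\mathbb ER_i=0$. For $n=2$ we also write $L=I-N/2\succeq0$.

### 4.1 Our Core Theorems

Both theorems concern a deterministic protocol on this distribution whose transcript $\Pi$ determines a column orthonormal $V\in\mathbb R^{d\times k}$. We write $\mathrm{Ent}(\Pi)$ for the Shannon entropy of the transcript in nats.

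**Theorem 4.1** (two players). *Let $n=2$, $0<\theta\le1/32$ and $d\ge Ck^2\theta^{-14}\log d$. If $\operatorname{Tr}V^\top LV\le\theta^2k$ with probability at least $1/2$, then $\mathrm{Ent}(\Pi)\ge c\,kd/\theta$.*

**Theorem 4.2** (many players). *Let $n\ge3$, $0<\varphi\le c$ and $d\ge Ck^2n^7\varphi^{-22}\log d$. Suppose that, with probability at least $1/2$, the matrix $V^\top NV$ has at least $k/2$ eigenvalues that are at least $2b-\frac32b\varphi^2$. Then $\mathrm{Ent}(\Pi)\ge c\,nkd/\varphi$.*

The proofs are in Appendices B and C.

### 4.2 Our Main Results for $k$-SVD

Appendix D derives the following corollaries. Theorem 3.2 matches both up to logarithmic factors.

**Corollary 4.3** (gap-free $k$-SVD). *Let $n\ge2$, $0<\varepsilon\le c$ and $d\ge Ck^2\varepsilon^{-14}\log d$. Every protocol achieving (T), and hence every protocol achieving (R), costs*
$$\Omega\big(kd\cdot\min\{n^{3/4}\varepsilon^{-1/2},\ \varepsilon^{-2}\}\big)\text{ bits.}$$

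**Corollary 4.4** (gap-dependent $k$-SVD). *Let $n=2$, $0<\mathsf{gap}\le c$ and $d\ge Ck^2\mathsf{gap}^{-7}\log d$. Consider instances with $(\sigma_k-\sigma_{k+1})/\sigma_k\ge\mathsf{gap}$, and let $U$ consist of the last $d-k$ eigenvectors of $M$. Finding a column orthonormal $V$ with $\|V^\top U\|\le\sqrt{\mathsf{gap}}$ costs $\Omega(kd/\sqrt{\mathsf{gap}})$ bits.*

### 4.3 High-Level Ideas Behind Our Theorems

Take $n=2$ and $k=1$. The players want a unit vector $v$ that both reflections move by at most about $\theta$. Such a vector can be written down and checked with $\widetilde O(d)$ bits. A lower bound of $d/\theta$ must therefore use the history of the protocol, and not only its final state.

**Measure Knowledge.** Let $B_i=\mathbb E[R_i\mid\text{blackboard}]$. By concentration, each unit of $\|B_i\|_F^2$ costs $\Omega(d)$ bits. At the end of a successful protocol, $B_1B_2v\approx v$.

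**Find a Conservation Law.** Suppose that $B_2$ has low rank, and that the compression of $R_1$ to the range of $B_2$ is already known. A message from player 1 then leaves $B_2B_1B_2$ unchanged, and with it the nonzero eigenvalues of $B_1B_2$. Initially $B_1B_2=0$, so it should remain nilpotent. In the Lanczos method, it is the shift operator along the Krylov sequence. We prove an approximate form of this law for every protocol, after adding a few messages that keep all compressions nearly known.

**Obtain the Rate.** Nilpotency gives $\operatorname{Tr}[(I-zB_1B_2)^{-1}-I]=0$. For $1-z\approx\theta$, each nearly fixed vector contributes about $1/\theta$ to this trace. No direction can contribute less than $-1$. Thus $k$ nearly fixed vectors must be offset by about $k/\theta$ other directions, each costing $\Omega(d)$ bits.

With $n$ players, an offsetting direction costs $\Omega(nd)$ bits. The spectrum of $M$ has width about $n^{-1/2}$, so error $\varepsilon$ corresponds to $\varphi^2\approx\varepsilon\sqrt n$. This gives $n/\varphi\approx n^{3/4}/\sqrt\varepsilon$.

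## 5 Linear Systems and Time-Space Tradeoffs

**Corollary 5.1.** *Let $\kappa\ge C$ and $d\ge C\kappa^7\log d$. Two players hold $\kappa^{-1}I\preceq H_1,H_2\preceq I$ and a public vector $g$. Put $H=(H_1+H_2)/2$ and $x^*=H^{-1}g$. Every protocol after which one player outputs $x$ with $\|x-x^*\|_H\le\frac12\|x^*\|_H$ costs $\Omega(d\sqrt\kappa)$ bits.*

The proof is in Appendix D, and Lemma 3.1 gives a matching $\widetilde O(d\sqrt\kappa)$.

Next consider a randomized sequential algorithm that keeps $S$ bits between accesses. In one access it selects $i$, reads all of $M_i$, computes without restriction, and updates its memory. It may also write entries of $V$ to a write-only tape, each entry at most once. The tape is not charged, so $S$ may be much smaller than $kd$.

**Corollary 5.2.** *Under the assumptions of Corollary 4.3, an algorithm achieving (T) with $T$ accesses satisfies $TS=\Omega(kd\min\{n^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\})$.*

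*Proof.* Player $i$ simulates each access to $M_i$ and writes the new memory state. The entries output during those accesses form that player's share of $V$. □

For $S=\widetilde O(d)$ and $n\le\varepsilon^{-2}$, this gives $\widetilde\Omega(kn^{3/4}/\sqrt\varepsilon)$ accesses. We do not claim a matching algorithm with that little memory.

# Appendix

## A Proof Details for Lemma 3.1

The construction is variance reduction inside an accelerated outer loop, as in [6, 7]. Assume $\|g\|=1$. Let $\beta=\max\{\mu,n^{-1/2}\}$, $H_i'=H_i+\beta I$ and $H'=H+\beta I$, so $\|H_i'\|\le4$.

To solve $H'x^*=r$, start at $x=0$ and repeat $x\leftarrow x-a(H_i'x-r)$, with $i$ uniform and $a=\beta/1000$. Each step needs one vector from one player. The error $e=x-x^*$ satisfies
$$\mathbb E\|e_{\rm new}\|^2\le(1-2a\beta+32a^2)\|e\|^2+32a^2\|x^*\|^2.$$
After $O(\beta^{-2})=O(n)$ steps, the root mean square error is at most $\|x^*\|/4$. Recompute the residual with $n$ messages and repeat. This applies $H'^{-1}$ to high accuracy with $\widetilde O(n)$ messages.

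The matrix $H'^{-1}H=I-\beta H'^{-1}$ is symmetric, with spectrum in $[\mu/(2\beta),1]$. Apply the heavy-ball iteration to $H'^{-1}Hx=H'^{-1}g$. Its characteristic roots have modulus $\rho=1-\Omega(\sqrt{\mu/\beta})$, so $\widetilde O(\sqrt{\beta/\mu})$ iterations suffice. The total is $\widetilde O(n+n^{3/4}/\sqrt\mu)$ messages.

Now round each message to Euclidean error $\xi$. The maps $I-aH_i'$ are nonexpansive in mean square, so each inner run acquires additional root mean square error $O(n\xi)$. Residual correction contracts this error. The outer iteration multiplies an error made $t$ steps earlier by $O((t+1)\rho^t)$. Hence $\xi=\mathsf{poly}(\tau,\mu,1/n)$ suffices.

All iterates have polynomially bounded second moments. By Markov's inequality, we may abort if an entry exceeds $\mathsf{poly}(n,1/\mu,1/\tau)$. Each message then has $\widetilde O(d)$ bits. □

## B Lemmas Needed for Proving Our Core Theorems

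Fact 2.1 gives a universal $c_1\ge1$ such that $\mathbb E e^{\langle X,R_i\rangle}\le\exp(c_1\|X\|_F^2/(4d))$ for every real $X$. For an event $\mathcal E$ with conditional mean $\bar R=\mathbb E[R_i\mid\mathcal E]$, Jensen's inequality gives $\langle X,\bar R\rangle\le\ln(1/\Pr\mathcal E)+c_1\|X\|_F^2/(4d)$. Taking $X=2d\bar R/c_1$,
$$\|\bar R\|_F^2\le\frac{c_1}{d}\ln\frac1{\Pr\mathcal E}. \tag{B.1}$$

Conditioning on a partial transcript restricts each $R_i$ to a set $\mathcal E_i$ and preserves independence. Write
$$B_i=\mathbb E[R_i\mid\mathcal E_i],\qquad B=\sum_iB_i,\qquad Z=(B_1,\dots,B_n),\qquad|Z|^2=\sum_i\|B_i\|_F^2.$$
Each $B_i$ is a symmetric contraction. The process $Z$ is a martingale starting at zero, and each message changes only the speaker's coordinate. By orthogonality of martingale increments, $\mathbb E\|B\|_F^2=\mathbb E|Z|^2$ at every stopping time.

### B.1 Pinning Lemma

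Set $\eta=4c_1\ln(2d+1)/d$. Call a partial transcript *pinned* if the conditional variance of $x^\top R_iy$ is at most $\eta$ for all $i$ and all real unit vectors $x,y$. The empty transcript is pinned.

Extend the protocol as follows. After each original symbol, as long as some pair $x,y$ violates this condition for the speaker $i$, the speaker writes $\lfloor d\,x^\top R_iy\rfloor$. The pair is chosen as a function of the transcript. A *step* consists of one original symbol and the extra symbols that follow it.

**Lemma B.1.** *The extended protocol terminates almost surely, is pinned after every step, and ends with $\mathbb E|Z|^2\le2c_1\mathrm{Ent}(\Pi)/d$.*

*Proof.* Let $J$ be the number of extra symbols. Each one reduces the variance of $x^\top R_iy$ from more than $\eta$ to at most $d^{-2}$. It therefore increases $|Z|^2$ by at least $\eta/2$ in conditional expectation. Since $|Z|^2\le nd$, we get $\mathbb EJ<\infty$ and $\frac\eta2\mathbb EJ\le\mathbb E|Z|^2$.

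Given $\Pi$, the possible strings of extra symbols form a prefix-free set over an alphabet of size $2d+1$. So the extended transcript has entropy at most $\mathrm{Ent}(\Pi)+\ln(2d+1)\,\mathbb EJ$. Its probability is $\prod_i\Pr\mathcal E_i$, and (B.1) gives
$$\mathbb E|Z|^2\le\frac{c_1}d\mathrm{Ent}(\Pi)+\frac\eta4\mathbb EJ\le\frac{c_1}d\mathrm{Ent}(\Pi)+\frac12\mathbb E|Z|^2.\qquad\square$$

### B.2 Conservation Lemma

Let $\Phi$ be a smooth real function on $n$-tuples of symmetric contractions, with $\Phi(0)=0$. We call $\Phi$ *$\Lambda$-sandwiched* if, for each $i$, there is a complex matrix $K_i(Z)$ such that:

- $K_i$ does not depend on $B_i$;
- $K_i(0)=0$, $\|K_i(Z)\|\le1$, and $\|K_i(Z)-K_i(Z')\|_F\le|Z-Z'|$;
- the second derivative of $\Phi$ in coordinate $i$ along any symmetric $\Delta$ has absolute value at most $\Lambda\|K_i\Delta K_i\|_F\|\Delta\|_F$.

**Lemma B.2.** *Suppose $n\eta\le1$ and the extended protocol ends with $\mathbb E|Z|^2\le m$. Halt it after the first step at which $|Z|^2>10m$, if there is one, and let $Z_*$ be its last state. It is halted with probability at most $1/10$, and every $\Lambda$-sandwiched $\Phi$ satisfies*
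$$|\mathbb E\Phi(Z_*)|\le16\Lambda(n\eta)^{1/4}m^{3/2}.$$

*Proof.* The first claim is Doob's inequality. Let $Z_t$ be the halted process. Let $i_t$ be the speaker in step $t+1$ and $\Delta_t$ the change in $B_{i_t}$. Then $\sum_t\mathbb E\|\Delta_t\|_F^2\le m$. First-order Taylor terms have mean zero, so
$$|\mathbb E\Phi(Z_*)|\le\frac\Lambda2\,\mathbb E\sum_t\|K_{i_t}(Z_t)\Delta_tK_{i_t}(Z_t)\|_F\|\Delta_t\|_F. \tag{B.2}$$

Let $\sigma=(n\eta)^{1/4}\sqrt m$. Divide time into epochs: an epoch starting at $\tau$ ends, and the next begins, at the first $t$ with $|Z_t-Z_\tau|>\sigma$. Increments over different epochs are orthogonal. Hence the expected number of epochs is at most $1+m/\sigma^2\le2(n\eta)^{-1/2}$.

Consider an epoch that starts at $\tau$, before halting, and put $K_i=K_i(Z_\tau)$. Then $\|K_i\|_F^2\le10m$. At the start of each of its steps $|Z_t-Z_\tau|\le\sigma$, so
$$\|K_{i_t}(Z_t)\Delta_tK_{i_t}(Z_t)\|_F\le\|K_{i_t}\Delta_tK_{i_t}\|_F+2\sigma\|\Delta_t\|_F.$$
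Condition on the transcript at time $\tau$. The process $K_iB_iK_i$ is the martingale of conditional means of $K_iR_iK_i$. Therefore
$$\mathbb E\sum_{t\in\text{epoch}}\|K_{i_t}\Delta_tK_{i_t}\|_F^2\le\sum_i\mathbb E\|K_i(R_i-B_{i,\tau})K_i\|_F^2\le\sum_i4\eta\|K_i\|_F^4\le400n\eta m^2.$$
The middle inequality applies pinnedness to the real and imaginary parts of the rows and columns of $K_i$.

Sum over epochs and apply Cauchy–Schwarz. The expectation in (B.2) is at most
$$\sqrt{800(n\eta)^{1/2}m^2\cdot m}+2\sigma m\le32(n\eta)^{1/4}m^{3/2}.\qquad\square$$

## C Proof Details for Our Core Theorems

### C.1 Two Players

**Lemma C.1.** *Let $Y$ be a real contraction, $0<z<1$ and $X=(I-zY)^{-1}$. For every $V$ with $j\ge0$ orthonormal columns,*
$$\operatorname{Tr}(X-I)\ge\operatorname{Tr}V^\top XV-j-2\|Y\|_*.$$

*Proof.* Split the SVD as $Y=Y_0+Y_1$, where $Y_0$ contains the singular values above $1/2$. Put $X_1=(I-zY_1)^{-1}$. The matrix $X-X_1=zXY_0X_1$ has rank at most $2\|Y_0\|_*$. Let $\mathcal W$ be the sum of its range and the span of $V$.

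For every $x$ we have $x^\top Xx\ge0$, as one sees by writing $x=(I-zY)w$. So the trace of $X-I$ on $\mathcal W$ is at least $\operatorname{Tr}V^\top XV-j-2\|Y_0\|_*$.

On $\mathcal W^\perp$, the quadratic forms of $X$ and $X_1$ agree. The trace of $X-I$ there is at least $-\|zY_1X_1\|_*\ge-2\|Y_1\|_*$. □

*Proof of Theorem 4.1.* Let $s=8\theta$ and $z=1-s$. Define
$$X=(I-zB_1B_2)^{-1},\qquad\Phi=\operatorname{Tr}(X-I).$$
We have $\|X\|\le1/s$ and $B_2X=X^\top B_2$. The second derivative in coordinate 1 is
$$2z^2\operatorname{Tr}(X\Delta B_2X\Delta B_2X)=2z^2\operatorname{Tr}\big((B_2\Delta B_2)X\Delta(X^\top)^2\big).$$
Coordinate 2 is symmetric. Thus $\Phi$ is $2s^{-3}$-sandwiched, with $K_1=B_2$ and $K_2=B_1$.

Suppose the theorem fails. By Lemma B.1, we may take $m=k/(400\theta)$ in Lemma B.2. The assumption on $d$ then gives $|\mathbb E\Phi(Z_*)|\le m$.

At the end of the unhalted protocol, pinnedness gives $\mathbb E|\operatorname{Tr}V^\top(N-B)V|\le k\sqrt{2\eta}$. So this difference is at most $2\theta^2k$ with probability at least $0.9$. With probability at least $0.3$, the protocol is therefore not halted and
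$$\operatorname{Tr}V^\top(I-B_1)V+\operatorname{Tr}V^\top(I-B_2)V\le4\theta^2k.$$
Since $(I-B_i)^2\preceq2(I-B_i)$, on this event
$$\|V-B_1B_2V\|_F\le\|V-B_1V\|_F+\|V-B_2V\|_F\le4\theta\sqrt k.$$
The identity $XV=V/s-(z/s)X(V-B_1B_2V)$ now yields
$$\operatorname{Tr}V^\top XV\ge\frac ks-\frac{4\theta k}{s^2}=\frac k{16\theta}.$$

Apply Lemma C.1 with $j=k$ on this event and $j=0$ elsewhere. Using $2\|B_1B_2\|_*\le|Z|^2$,
$$\mathbb E\Phi(Z_*)\ge0.3\cdot\frac k{32\theta}-m>m,$$
a contradiction. □

### C.2 Many Players

Throughout, $n\ge3$, so $b\ge\sqrt2$, and $\varphi$ is sufficiently small.

**Phases.** Let $F=X+\mathrm iY$ with $X,Y$ real symmetric and $Y\succ0$. Its *phases* $\alpha_1\ge\alpha_2\ge\cdots$ are the arccotangents, in $(0,\pi)$, of the eigenvalues of $Y^{-1/2}XY^{-1/2}$. By Courant–Fischer,
$$\alpha_j=\max_{\dim\mathcal V=j}\ \min_{0\ne x\in\mathcal V}\arg(x^\top Fx), \tag{C.1}$$
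where $\mathcal V$ ranges over real subspaces. Put $\operatorname{Arg}F=\sum_j\alpha_j$.

The eigenvalues of $F$ lie in the upper half-plane, and the sum of their arguments also equals $\operatorname{Arg}F$. Indeed, both sums are continuous arguments of $\det F$ on a convex set, and they agree at $F=\mathrm iI$.

**The potential.** Set
$$\zeta=be^{(1+\mathrm i)\varphi},\qquad u=1/\zeta,\qquad\omega=\zeta+b^2/\zeta,\qquad f=\zeta-1/\zeta.$$
Then $\operatorname{Re}\omega=2b\cosh\varphi\cos\varphi\le2b$ and $\operatorname{Im}\omega=2b\sinh\varphi\sin\varphi\ge b\varphi^2$. Also $\operatorname{Re}\zeta>1$, $|f|\le2b$ and $0<\arg f=O(\varphi)$. Define
$$F=\omega I-B-\sum_i(I-B_i^2)(\zeta I+B_i)^{-1}. \tag{C.2}$$
Each term in the sum has positive semidefinite real part and negative semidefinite imaginary part. Hence
$$\operatorname{Re}F\preceq2bI-B,\qquad\operatorname{Im}F\succeq b\varphi^2I. \tag{C.3}$$
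The scalar identity $a+\frac{1-a^2}{\zeta+a}=\frac1\zeta+f\frac a{\zeta+a}$ shows that $F=f\,\Gamma(u)$, where
$$\Gamma(w)=I-\sum_iwB_i(I+wB_i)^{-1}=I-wB+w^2\sum_iB_i(I+wB_i)^{-1}B_i.$$
For $|w|\le1.05/b$ we have $\|(I+wB_i)^{-1}\|\le4$. Our potential is
$$\Phi=\operatorname{Arg}F-d\arg f+\sum_i\operatorname{Im}\operatorname{Tr}\log(I+uB_i).$$

**Lemma C.2.** *$\Phi$ is $O(\varphi^{-4})$-sandwiched.*

*Proof.* Clearly $\Phi(0)=0$. Fix $i$, and put
$$K=\sum_{j\ne i}uB_j(I+uB_j)^{-1},\qquad Y=\Gamma(u)(I+uB_i)=I-K(I+uB_i).$$
As a function of $B_i$, the potential is a continuous argument of $\det Y$ plus a constant. The matrix $Y$ is affine in $B_i$. Also $YK=KY^\top$, where $\top$ is the unconjugated transpose. So the second derivative is the imaginary part of
$$-u^2\operatorname{Tr}(Y^{-1}K\Delta Y^{-1}K\Delta)=-u^2\operatorname{Tr}\big(Y^{-1}(K\Delta K)Y^{-\top}\Delta\big).$$
By (C.3), $\|F^{-1}\|\le1/(b\varphi^2)$, and so $\|Y^{-1}\|\le8/\varphi^2$.

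We have $\|K\|\le4b$. The resolvent identity shows that $K$ is $16$-Lipschitz in $Z$. Taking $K_i=K/(16b)$ proves the claim. □

**Lemma C.3.** *Let $q=(\|B\|_F^2+|Z|^2)/b^2$. If $B$ has $j\ge0$ eigenvalues that are at least $2b(1-\varphi^2)$, then $\Phi\ge0.4j-C_0\varphi q$ for a universal $C_0$.*

*Proof.* Let $D=\sum_iB_i^2$. Let $\mathcal W$ be spanned by the eigenvectors of $B$ with eigenvalue above $b/5$ in absolute value, and those of $D$ with eigenvalue above $b^2/20$. Its dimension $r$ is at most $25q$. A subscript $\perp$ denotes compression to $\mathcal W^\perp$.

*Step 1: the compression contributes little.* Write $\Gamma_\perp(w)=I-wB_\perp+E(w)$. For $|w|\le1.05/b$, Cauchy–Schwarz gives
$$\|E(w)\|\le4|w|^2\|D_\perp\|\le\tfrac14,\qquad\|E(w)\|_*\le4|w|^2\operatorname{Tr}D=O(q).$$
Thus $\|\Gamma_\perp(w)-I\|\le1/2$ and $\|\Gamma_\perp(w)-I\|_F^2=O(q)$. Consider the analytic function
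$$h(w)=\operatorname{Tr}\log\Gamma_\perp(w)+\sum_i\operatorname{Tr}\log(I+wB_i).$$
Expanding the logarithms gives $h(w)=w(\operatorname{Tr}B-\operatorname{Tr}B_\perp)+O(q)$. The difference of traces is at most $\sqrt r\|B\|_F=O(bq)$ in absolute value. So $|h|=O(q)$ on the whole disc.

Both $h$ and $\Gamma_\perp$ are real at real $w$. Moreover, $|u|\le1/b$ and $|\operatorname{Im}u|\le\varphi/b$. Cauchy's derivative estimate therefore gives
$$|\operatorname{Im}h(u)|=O(\varphi q),\qquad\|\operatorname{Im}\Gamma_\perp(u)\|=O(\varphi).$$

*Step 2: compare phases.* Let $\beta_l$ be the phases of $F_\perp=f\Gamma_\perp(u)$, with $\beta_l=0$ for $l>d-r$. For a real unit $x\in\mathcal W^\perp$, the number $x^\top\Gamma(u)x$ has real part at least $1/2$ and imaginary part $O(\varphi)$. Hence every $\beta_l$ is $O(\varphi)$.

Summing the arguments of eigenvalues gives $\operatorname{Arg}F_\perp=(d-r)\arg f+\operatorname{Im}\operatorname{Tr}\log\Gamma_\perp(u)$. Consequently
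$$\Phi=\sum_{l=1}^d(\alpha_l-\beta_l)-r\arg f+\operatorname{Im}h(u)\ge\sum_{l=1}^d(\alpha_l-\beta_l)-O(\varphi q).$$
By (C.1), $\alpha_l\ge\beta_l$ for every $l$. On the span of the $j$ given eigenvectors, (C.3) gives $\arg(x^\top Fx)\ge\operatorname{arccot}2>0.46$. So each of the first $j$ differences is at least $0.4$. □

*Proof of Theorem 4.2.* Suppose the theorem fails. By Lemma B.1, we may take $m=0.01\,kb^2/(C_0\varphi)$. Lemmas B.2 and C.2, with the assumption on $d$, give
$$|\mathbb E\Phi(Z_*)|=O\big(\varphi^{-4}(n\eta)^{1/4}(nk/\varphi)^{3/2}\big)\le0.01k.$$

At the end of the unhalted protocol, pinnedness and conditional independence give $\mathbb E\|V^\top(N-B)V\|_F^2\le nk^2\eta$. This norm is therefore at most $b\varphi^2/2$ with probability at least $0.9$. So, with probability at least $0.3$, the protocol is not halted and $B$ has at least $k/2$ eigenvalues that are at least $2b(1-\varphi^2)$.

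Since $\mathbb Eq\le2m/b^2$, Lemma C.3 gives $\mathbb E\Phi(Z_*)\ge0.06k-0.02k$, a contradiction. □

## D Proofs of the Corollaries

### D.1 Publishing the Output

**Lemma D.1.** *For $0<h<1$, adding $O(kd\log(n/h))$ to the transcript entropy makes the transcript determine a column orthonormal $\widehat V$ with the following property. Whenever the output $V$ is column orthonormal, $|\operatorname{Tr}\widehat V^\top N\widehat V-\operatorname{Tr}V^\top NV|\le4nhk$.*

*Proof.* A player whose share has Frobenius norm above $\sqrt k$ replaces it by zero. Each player then writes the share, rounded toward zero to multiples of $h/\sqrt d$.

These messages are determined by the owner of each entry and an integer vector in $\mathbb Z^{kd}$ of norm at most $\sqrt{nkd}/h$. There are at most $(Cn^{3/2}/h)^{kd}$ possibilities. Let $\widehat V$ be a column orthonormal matrix nearest to the sum of the messages. Then $\|\widehat V-V\|_F\le2h\sqrt k$, and $\|N\|\le n$. □

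### D.2 The Top of the Spectrum

**Lemma D.2.** *If $n\ge2$, $0<\varphi\le c$ and $d\ge Cn^2k^2\varphi^{-6}$, then $\lambda_k(N)\ge2b-b\varphi^2$ with probability at least $0.9$.*

*Proof.* We reveal the $Q_i$ one product at a time. Spans and projections are complex, and every queried vector lies in one of the two summands $\mathbb C^{d/4}$. Let $\mathcal S_i$ be the span of the earlier queries to $R_i$ and their answers. By Haar invariance,
$$R_iv=R_iP_{\mathcal S_i}v+\|P_{\mathcal S_i^\perp}v\|\,\xi,$$
where, given the past, $\xi$ is a uniform unit vector in the opposite summand orthogonal to $\mathcal S_i$.

Put $\ell=\lceil4/\varphi\rceil$ and repeat the following construction $k$ times. Choose orthonormal $e_{0,1},\dots,e_{0,n}$ in the first summand, orthogonal to all earlier $e$'s. For $t=0,\dots,\ell-1$ and $i=1,\dots,n$, query $R_i$ at
$$v_{t,i}=b^{-1}\sum_{j\ne i}e_{t,j}.$$
Let $e_{t+1,i}$ be the resulting $\xi$, orthogonalized against all earlier $e$'s and normalized.

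There are $J=kn(\ell+1)$ vectors in total. By concentration on the sphere, with probability $0.9$ every $\xi$ has projection at most $\delta=O(\sqrt{J/d})$ onto the span of the earlier $e$'s. Assume that this holds.

At query $(t,i)$ with $t\ge1$, the space $\mathcal S_i$ is the orthogonal sum of two parts. One is spanned by player $i$'s previous $\xi$. The other lies in the span of the $e$'s from levels below $t$ and from earlier repetitions. The vector $v_{t,i}$ is orthogonal to the second part and to $e_{t,i}$. Thus $\|P_{\mathcal S_i}v_{t,i}\|\le\delta$; for $t=0$ this projection vanishes. It follows that
$$\|R_iv_{t,i}-e_{t+1,i}\|=\|R_ie_{t+1,i}-v_{t,i}\|\le4\delta.$$

Let $x_t=n^{-1/2}\sum_je_{t,j}$, which equals $n^{-1/2}(e_{t,i}+bv_{t,i})$ for every $i$. Then
$$\|Nx_t-b(x_{t-1}+x_{t+1})\|\le8n\delta\qquad(0<t<\ell).$$
The normalized vector $y\propto\sum_t\sin(\pi t/\ell)x_t$ has $\|Ny-2b\cos(\pi/\ell)y\|\le8n\delta\sqrt\ell$. The $k$ repetitions give orthonormal such vectors, so
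$$\lambda_k(N)\ge2b\cos(\pi/\ell)-8n\delta\sqrt{k\ell}\ge2b-b\varphi^2.\qquad\square$$

In each reduction below, the input has the required properties with probability at least $0.9$. A correct protocol thus succeeds on such an input with probability at least $0.6$, and we fix its coins to retain this probability. The transcript entropy is at most the cost.

*Proof of Corollary 4.3.* For $n=2$, take $M_i=(I+R_i)/2$, so $M=I-L/2$. Lemma D.2 with $\varphi=\sqrt\varepsilon$ gives $\lambda_k\ge1-\varepsilon/4$. Then (T) implies $\operatorname{Tr}V^\top LV\le2.5\varepsilon k$. Apply Lemma D.1 with $h=\varepsilon/4$ and Theorem 4.1 with $\theta=2\sqrt\varepsilon$. The added entropy $O(kd\log(1/\varepsilon))$ is less than half the lower bound for small $\varepsilon$.

For $n\ge3$, put $p=\min\{n,\lfloor c_2\varepsilon^{-2}\rfloor\}\ge3$, where $c_2$ is a small constant. Use the hard distribution with $p$ players, so now $b=\sqrt{p-1}$. Player $i$ simulates $\lfloor n/p\rfloor$ original players holding $(I+R_i)/2$. Player 1 also simulates the remaining players, who hold $I/2$. Thus
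$$M=\frac I2+\frac a{2p}N\quad\text{for some }a\in[1/2,1].$$

Set $\varphi^2=20p\varepsilon/b$, which is small if $c_2$ is. By Lemma D.2, we may assume $\lambda_k(N)\ge2b-b\varphi^2$; in particular $\lambda_k(M)\ge1/2$. Guarantee (T) and Lemma D.1 with $h=\varepsilon/4$ give
$$\sum_{j\le k}\big(\lambda_j(N)-\lambda_j(\widehat V^\top N\widehat V)\big)\le5p\varepsilon k.$$
Every term is nonnegative by interlacing. So at least $k/2$ terms are at most $10p\varepsilon=b\varphi^2/2$.

Since $p\le\varepsilon^{-2}$, we have $p^7\varphi^{-22}=O(p^{3/2}\varepsilon^{-11})=O(\varepsilon^{-14})$. Theorem 4.2 therefore applies and gives entropy $\Omega(pkd/\varphi)$. The added entropy is $O(kd\log(p/\varphi))$, which is less than half of this for small $\varphi$. Finally,
$$p/\varphi=\Theta(p^{3/4}\varepsilon^{-1/2})=\Theta(\min\{n^{3/4}\varepsilon^{-1/2},\varepsilon^{-2}\}).\qquad\square$$

### D.3 Gaps and Linear Systems

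Let $n=2$, let $G$ consist of the first $k$ coordinate vectors, and put $L_\theta=L+(\cosh\theta-1)I$. For small $\theta$, we have $L_{2\theta}\preceq L+2.1\theta^2I$.

**Lemma D.3.** *If $0<\theta\le c$ and $d\ge Ck^2\theta^{-4}$, then with probability at least $0.9$,*
$$\|\sinh(t)\,G^\top L_t^{-1}G-I\|\le0.01\quad\text{for both }t\in\{\theta,2\theta\}.$$

*Proof.* Put $W=Q_1Q_2^\top$, which is Haar unitary. By the Schur complement formula, the upper-left block of $L_t^{-1}$ is
$$2\cosh t\,\Big(\cosh(2t)I-\frac{W+W^\top}2\Big)^{-1}=\frac1{\sinh t}\sum_{j\in\mathbb Z}e^{-2t|j|}W^j.$$
For $j\ne0$, invariance under complex phases gives $\mathbb EW^j=0$. Each entry of $W^j$ is $O(|j|)$-Lipschitz, so Fact 2.1 gives $\mathbb E\|G^\top W^jG\|_F=O(k|j|/\sqrt d)$. The weighted sum of these bounds is $O(k/(t^2\sqrt d))$. Apply Markov's inequality. □

*Proof of Corollary 4.4.* Let $\theta=3\sqrt{\mathsf{gap}}$, and take
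$$M_1=\frac{I+R_1}4+\frac{3\theta}4GG^\top,\qquad M_2=\frac{I+R_2}4.$$
Then $M':=4M=2I-L+1.5\theta GG^\top$, and $\lambda_{k+1}(M')\le2$ by interlacing.

On the event of Lemma D.3, $1.5\theta\,G^\top L_\theta^{-1}G\succ I$. Hence $1.5\theta GG^\top-L_\theta$ is positive definite on the range of $L_\theta^{-1}G$. This gives $\lambda_k(M')\ge2+\theta^2/2$. The relative singular value gap is thus at least $\theta^2/9=\mathsf{gap}$.

The same event gives $1.5\theta GG^\top\preceq0.8L_{2\theta}$, and so $2I-M'\succeq0.2L-1.7\theta^2I$. Each column $v$ of a correct output has $v^\top M'v\ge2(1-\theta^2)$. Therefore $v^\top Lv\le19\theta^2$.

Apply Lemma D.1 with $h=\theta^2$, and Theorem 4.1 with $5\theta$ in place of $\theta$. The added entropy is again of lower order. □

*Proof of Corollary 5.1.* Take $k=1$, $g=G$, $\theta=\sqrt{5/\kappa}$ and
$$H_i=\frac{\cosh(\theta)I-R_i}{\cosh\theta+1}.$$
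The eigenvalues of $H_i$ are $1$ and $\tanh^2(\theta/2)\ge1/\kappa$, and $H$ is a multiple of $L_\theta$.

In the $H$ inner product, the angle between a correct $x$ and $x^*$ has sine at most $1/2$. Combining this with Cauchy–Schwarz,
$$\tfrac34(g^\top L_\theta^{-1}g)(x^\top L_\theta x)\le(g^\top x)^2\le(g^\top L_{2\theta}^{-1}g)(x^\top L_{2\theta}x).$$
On the event of Lemma D.3, $g^\top L_\theta^{-1}g\ge1.96\,g^\top L_{2\theta}^{-1}g$. It follows that
$$1.4\,x^\top Lx\le x^\top Lx+2.1\theta^2\|x\|^2.$$
So $v=x/\|x\|$ satisfies $v^\top Lv\le6\theta^2$. Apply Lemma D.1 with $h=\theta^2$, and Theorem 4.1 with $4\theta$ in place of $\theta$. □
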